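# ON-LINE TRACKING OF A SMOOTH FUNCTION UNDER ARBITRARY NOISE: HOW MANY EQUATIONS ARE NEEDED

Claude

*Autonomous unpublished manuscript*

**Abstract.** Khasminskii and Liptser tracked a regression function of Hölder smoothness β at the optimal rate by ⌈β⌉ linear recursive equations, assuming independent noise. We assume only that the observations have bounded second moments, and measure the regret of one-step forecasts against the Hölder class. For every β and d we find the exact order of the least regret attainable with d linear equations, allowing arbitrary nonrandom time-dependent coefficients and arbitrary nonlinear outputs. For β ≥ 1 the minimax rate takes exactly ⌈β⌉ equations. For β < 1 no fixed number is enough: if β ≠ 1/2, the necessary and sufficient number for n observations is asymptotically log log n / |log((1−β)/β)|. For bounded deterministic sequences the regret bounds hold up to a factor log n, and the numbers of equations are the same.

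## 1. Introduction.

Write β = k + α with an integer k ≥ 0 and α ∈ (0,1]. Let Σ(β,L) consist of the functions on [0,1] with $|f^{(k)}(t)-f^{(k)}(s)|\le L|t-s|^\alpha$. Suppose that
$$X_i=f(t_i)+\sigma(t_i)\xi_i,\qquad t_i=i/n,\quad i=1,\dots,n, \tag{1.1}$$
where $f\in\Sigma(\beta,L)$, σ is bounded, and the $\xi_i$ are i.i.d., centred and of unit variance. Khasminskii and Liptser [10], building on [3], estimated f on-line by k+1 linear equations driven by the innovation. For β ≤ 1 their estimator is the single equation
$$\widehat f(t_i)=\widehat f(t_{i-1})+q\,n^{-\frac{2\beta}{2\beta+1}}\big(X_i-\widehat f(t_{i-1})\big). \tag{1.2}$$
When the initial error is bounded, the quadratic risk has the minimax order $n^{-2\beta/(2\beta+1)}$ after a short initial layer. Goldentayer and Liptser [8] studied the choice of the gains.

We ask whether this economy of equations survives when the structure (1.1) is abandoned. A forecast $\widehat X_i$, based on $X_1,\dots,X_{i-1}$, is then judged by its regret
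$$\operatorname{Reg}(X)=\sum_{i=1}^n(X_i-\widehat X_i)^2-\inf_{f\in\Sigma(\beta,L)}\sum_{i=1}^n(X_i-f(t_i))^2 .$$
Under (1.1) the expected regret is at least $\sum_iE(\widehat X_i-f(t_i))^2$. Thus a regret bound implies a bound for the time-averaged risk, and it stays meaningful for dependent, biased or adversarial noise.

For unrestricted forecasters and bounded sequences, the minimax regret has order $n^{\rho_\infty}$, where
$$\rho_\infty=\max\Big\{\frac1{2\beta+1},\,1-\beta\Big\},$$
up to a logarithm at β = 1/2. See Rakhlin and Sridharan [12], and [6], [11], [16] for explicit algorithms. So for β > 1/2, dropping independence costs nothing in rate. The algorithms are larger than (1.2), however. The chaining methods of [6], [11] work on a number of scales of order log n, and [16] uses kernel regression on all past observations.

We call a *filter of order d* any forecaster
$$Z_i=A_iZ_{i-1}+b_iX_i\in\mathbb R^d,\qquad \widehat X_i=\psi_i(Z_{i-1}). \tag{1.3}$$
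The initial state $Z_0$, the matrices $A_i$, the vectors $b_i$ and the Borel functions $\psi_i$ are nonrandom and otherwise arbitrary. They may depend on i, n, β and L. This class contains the estimator of [10] with any schedule of gains, and all Kalman filters with a d-dimensional state.

Our goal is to determine the least regret of such filters. For β = 2/3, for example, its exponent is
$$\tfrac12,\quad\tfrac5{11},\quad\tfrac{11}{25},\quad\dots\qquad\text{for } d=1,2,3,\dots,$$
and it tends to $\rho_\infty=3/7$ without reaching it. Hence no choice of gains in (1.2) is optimal. Yet about $\log_2\log n$ equations are enough, exponentially fewer than the number of scales in chaining.

The main work is the lower bound. Limits imposed by the state dimension have been studied for time-invariant recursions in other problems: copying a delayed input [5], generating noise for private counting [4], and approximating long-memory kernels [14]. Those recursions have rational transfer functions, whereas (1.3) has none. We replace the counting of poles by a counting of canonical correlations on nested intervals (Lemma 5.2). To our knowledge, neither the exponents for β < 1 nor the iterated logarithm were known, even for constant coefficients.

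Several tools are borrowed. The upper bounds apply the forecaster of Vovk [15] and Azoury and Warmuth [2], in its kernel form [7], [17], to a multiscale decomposition suggested by chaining [6]. Predictor spaces and their canonical correlations go back to Akaike [1]. A trade-off between the trace of a matrix and the inverse quadratic form, related to Lemma 5.1, appears in Jacobsen and Orabona [9].

Section 2 states the results and Section 3 collects auxiliary facts. Section 4 constructs the filters. Section 5 proves the lower bound for β < 1, and Section 6 completes the proofs.

## 2. Regret of filters (1.3).

**2.1. Generic constants.** The letters c, C stand for positive constants that may change from line to line. Unless stated otherwise they depend only on β and L, and in particular not on n or d. Always n ≥ 2.

**2.2. Formulation of main results.** Put
$$R_n(d)=\inf\ \sup_{X:\ \max_iEX_i^2\le1}E\operatorname{Reg}(X),\qquad R_n^\circ(d)=\inf\ \sup_{X\in[-1,1]^n}\operatorname{Reg}(X),$$
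with both infima over filters of order d. The first supremum is over random vectors with any joint law, and the second is over deterministic sequences. Clearly $R_n^\circ(d)\le R_n(d)$. For 0 < β < 1 define
$$\mu=\frac{1-\beta}\beta,\qquad D_d=1+\frac2\beta\big(1+\mu+\dots+\mu^{d-1}\big),\qquad \rho_d=1-\beta+\frac\beta{D_d}. \tag{2.1}$$

**Theorem 2.1.** *Let 0 < β < 1. For all d ≥ 1 and n ≥ 2,*
$$c\,d^{-16}n^{\rho_d}\le R_n(d)\le C\,d\,n^{\rho_d},\qquad R_n^\circ(d)\ge c\,d^{-16}\frac{n^{\rho_d}}{\log n}.$$

In particular $\rho_1=(2-\beta)/(2+\beta)$, and $\rho_d=\frac12+\frac1{8d+2}$ when β = 1/2. The exponents decrease strictly to $\rho_\infty$.

**Theorem 2.2.** *Let 0 < β < 1, β ≠ 1/2, and let n be large.*

1. *There is $d\le\dfrac{\log\log n}{|\log\mu|}+C$ for which $R_n(d)\le Cn^{\rho_\infty}$.*
2. *If $R_n^\circ(d)\le n^{\rho_\infty}(\log n)^A$ for a fixed A > 0, then*
$$d\ge\frac{\log\log n-\log\log\log n}{|\log\mu|}-C,$$
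*where C may also depend on A.*

*For β = 1/2, the bound $R_n^\circ(d_n)\le\sqrt n\,(\log n)^{O(1)}$ holds if and only if $\liminf d_n\log\log n/\log n>0$. The same is true for $R_n(d_n)$.*

For smoother classes, the number of equations used in [10] is exactly the right one.

**Proposition 2.1.** *Let β ≥ 1, d ≥ 1 and γ = min{β,d}. Then*
$$c\,n^{\frac1{2\gamma+1}}\le R_n(d)\le C\,n^{\frac1{2\gamma+1}},\qquad R_n^\circ(d)\ge c\,n^{\frac1{2\gamma+1}}/\log n .$$
*The logarithm can be omitted when d ≥ k+1.*

*Remark 1.* All upper bounds are attained by Kalman filters with linear outputs $\psi_i$. Their gains do not depend on the data and, like all coefficients in (1.3), are not counted in d.

*Remark 2.* The lower bounds allow nonlinear outputs but require linear updates of the state. Some restriction is unavoidable, since a discontinuous update can store the whole past in the digits of one number. The power $d^{-16}$ has not been optimized.

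## 3. Notations and Preliminaries.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, $*$ for transposition and Id for the identity matrix. A function f is identified with the vector $(f(t_i))_{i\le n}$ where convenient. An interval (s,t] means a set of integers.

**3.1. Unrestricted forecasters.** The following bound is standard (cf. [12]). We include the argument for our design.

**Lemma 3.1.** *Every forecaster satisfies $\sup_{X\in[-1,1]^n}\operatorname{Reg}(X)\ge cn^{\rho_\infty}$.*

*Proof.* Let the $X_i$ be independent random signs, so that $E|X-\widehat X|^2\ge n=|X|^2$. Fix a smooth φ with values in [0,1], supported in (0,1) and equal to 1 on [1/4,3/4]. Take an integer $1\le w\le n^{2\beta/(2\beta+1)}$ and put $a=(w/n)^\beta$, so that $a\sqrt w\le1$.

For ⌊n/w⌋ consecutive intervals B = (s,s+w] let $\varphi_B(t)=\varphi((nt-s-\frac12)/w)$. Then $w/4\le|\varphi_B|^2\le w$. For a small constant κ, the function $f=\kappa a\sum_B\operatorname{sign}\langle X,\varphi_B\rangle\varphi_B$ belongs to Σ(β,L). Khintchine's inequality gives
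$$E\big(|X|^2-|X-f|^2\big)\ge\lfloor n/w\rfloor\big(c\kappa a\sqrt w-\kappa^2a^2w\big)\ge c\,na/\sqrt w .$$
Take w = 1 and $w=\lfloor n^{2\beta/(2\beta+1)}\rfloor$. □

**3.2. Linear outputs.** We may assume $Z_0=0$, because the nonrandom part of the state can be absorbed into $\psi_i$. If the $\psi_i$ are linear, then $X-\widehat X=SX$, where S is lower triangular with unit diagonal. For fixed $(A_i,b_i)$ these matrices S form an affine space. The past acts on the future only through $Z_s$, so
$$\operatorname{rank}\,(S_{ij})_{i>s\ge j}\le d\quad\text{for every }s. \tag{3.1}$$

**Lemma 3.2.** *Fix $(A_i,b_i)$. Suppose there are a centred Gaussian vector X with $EX_i^2\le1$ and a random $f\in\Sigma(\beta,L)$ with $E|f|^2<\infty$ such that*
$$E|X-\widehat X|^2-E|X-f|^2\ge V>0 \tag{3.2}$$
*for all linear outputs. Then, for any Borel outputs, $E\operatorname{Reg}(X)\ge V$, and the supremum of the regret over $[-1,1]^n$ is at least $cV/\log n$.*

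*Proof.* The best output is $E(X_i\mid Z_{i-1})$, which is linear. So (3.2) holds for all outputs, and the first claim follows.

For the second, clip the outputs to [−1,1]. This does not increase the supremum $R^\circ$ of the regret over the cube. Let $T^2=10\log n$ and feed X/T to the filter. Since $T\widehat X_i$ is a Borel function of the state generated by X, the variable
$$U=|X/T-\widehat X|^2-|X/T-f/T|^2$$
satisfies $EU\ge V/T^2$. On the event $\max_i|X_i|\le T$ we have $U\le R^\circ$, because $f/T\in\Sigma(\beta,L)$. The complement has probability at most $2n^{-4}$, so by the Cauchy–Schwarz inequality it contributes at most C/n to EU. Thus $V/T^2\le R^\circ+C/n\le CR^\circ$, the last step by Lemma 3.1. □

**3.3. The scales.** Let β < 1. Set $x_0=0$ and $x_{l+1}=\mu x_l+2/D_d$, and define
$$N_l=n^{x_l},\qquad M_l=\sqrt{N_lN_{l+1}},\qquad a_l=(M_l/n)^\beta,\qquad r=n^{\rho_d-1}. \tag{3.3}$$
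The sequence $x_l=\frac2{D_d}(1+\dots+\mu^{l-1})$ increases. By (2.1), $x_d=1-\rho_d$. Also $x_{d+1}=1-\beta+(1+\beta)/D_d\le1$, since $D_d\ge1+2/\beta$. Using β(1+μ) = 1, we obtain
$$1=N_0\le M_0\le N_1\le\dots\le M_d\le N_{d+1}\le n,\qquad a_l^2=r^2N_l,\qquad N_d=1/r. \tag{3.4}$$
In particular $a_0=r$ and $a_d^2=r$.

## 4. Upper bound for regret.

**4.1. Preliminaries.** Let ζ = Θω be a random vector in $\mathbb R^n$, where ω is a standard Gaussian vector. We call ζ a *model of order d* if each $\zeta_i$ is a linear function of the i-th state of a d-dimensional linear recursion with independent Gaussian inputs. Put
$$\mathcal D(\zeta)=\log\det(\mathrm{Id}+\Theta\Theta^*),\qquad\|y\|_\zeta=\min\{|\omega|:\ \Theta\omega=y\}.$$
Then $\mathcal D(\zeta)\le E|\zeta|^2$. For a sum of independent models the orders add, $\mathcal D$ is subadditive, and $\|y+y'\|_{\zeta+\zeta'}^2\le\|y\|_\zeta^2+\|y'\|_{\zeta'}^2$.

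The next lemma is the known bound of [2], [7], [15], [17] in state-space form.

**Lemma 4.1.** *For a model ζ of order d there are a filter of order d with linear outputs and numbers $\ell_i\ge0$ with $\sum\ell_i=\mathcal D(\zeta)$ such that, for all $X,y\in\mathbb R^n$,*
$$|X-\widehat X|^2\le|X-y|^2+\|y\|_\zeta^2+\sum_i\ell_iX_i^2 .$$

*Proof.* Let $m_i$ and $v_i$ be the conditional mean and variance of $\zeta_i$ given $\zeta_j+\xi_j=X_j$ for j < i, where ξ is an independent standard Gaussian vector. The Kalman filter computes $m_i$ by a recursion (1.3), and $v_i$ is nonrandom. Factorizing the density of ζ + ξ gives $\sum\log(1+v_i)=\mathcal D(\zeta)$ and
$$\sum_i\frac{(X_i-m_i)^2}{1+v_i}=X^*(\mathrm{Id}+\Theta\Theta^*)^{-1}X=\min_y\big(|X-y|^2+\|y\|_\zeta^2\big).$$
Take $\widehat X_i=m_i/(1+v_i)$. Expanding the squares,
$$(X_i-\widehat X_i)^2-\frac{(X_i-m_i)^2}{1+v_i}\le\frac{v_i}{1+v_i}X_i^2\le X_i^2\log(1+v_i).\qquad\square$$

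Assume n ≥ k+1; for smaller n the forecast 0 suffices. Since $0\in\Sigma(\beta,L)$, only functions with $|X-f|\le|X|$ matter in the regret. Extend such an f beyond [0,1] by its Taylor polynomials of degree k at the endpoints. We have $|f|\le2|X|$, and f is within L of a polynomial of degree k on [0,1]. Hence
$$\max_{j\le k}\ \sup_{[-2,2]}|f^{(j)}|\le C\chi,\qquad\chi=1+|X|/\sqrt n,\qquad E\chi^2\le4. \tag{4.1}$$
For h ≤ 1, let $f_h$ be the convolution of f with bandwidth h against a fixed smooth kernel on [−1,1] of integral one, whose moments of orders 1,…,k vanish. The usual estimates give
$$|f-f_h|\le Ch^\beta,\qquad|f_h^{(k+1)}|\le Ch^{\beta-k-1},\qquad|(f-f_h)'|\le Ch^{\beta-1}\ \text{ a.e. if }\beta\ge1. \tag{4.2}$$

Let ∇ be the n×n backward difference matrix, so that $\nabla^{-1}$ forms partial sums. For 1 ≤ j ≤ k+1 and 1 ≤ N ≤ n put
$$\zeta^{j,N}=p+N^{-j}\nabla^{-j}\omega,$$
where p is an independent polynomial in t of degree less than j with standard Gaussian coefficients. This is a model of order j. Its state consists of its backward differences of orders 0,…,j−1.

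**Lemma 4.2.** *We have $\mathcal D(\zeta^{j,N})\le C(n/N+\log n)$. If $y^{(j-1)}$ is Lipschitz, then, with suprema over [−1,1],*
$$\|y\|^2_{\zeta^{j,N}}\le C\max_{m<j}\sup|y^{(m)}|^2+n(N/n)^{2j}\operatorname{ess\,sup}|y^{(j)}|^2 .$$

*Proof.* The covariance of p has rank at most j and trace at most jn, so it contributes at most C log n. The m-th singular value of $\nabla^{-1}$ is $\big(2\sin\frac{(2m-1)\pi}{4n+2}\big)^{-1}\le2n/m$. The product inequality for singular values then bounds that of $\nabla^{-j}$ by $(Cn/m)^j$. Comparison with an integral gives $\sum_m\log\big(1+(Cn/(Nm))^{2j}\big)\le Cn/N$.

For the norm, let p interpolate y at $t_{1-j},\dots,t_0$, and take $\omega=N^j\nabla^j(y-p)$. Newton's formula bounds the coefficients of p, and $|\omega_i|\le(N/n)^j\operatorname{ess\,sup}|y^{(j)}|$. □

**4.2. The case β < 1.**

**Lemma 4.3.** *For arbitrary reals $1\le M_0\le\dots\le M_{d-1}\le n$ and $a_l=(M_l/n)^\beta$,*
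$$R_n(d)\le Cn\Big[a_0+\sum_{l=1}^{d-1}\Big(\frac{a_la_{l-1}}{M_{l-1}}\Big)^{1/2}+\Big(\frac{a_{d-1}}{M_{d-1}}\Big)^{2/3}\Big]+C\log n. \tag{4.3}$$

*Proof.* Write $f^l=f_{M_l/n}$ and decompose
$$f^0=\sum_{l=1}^{d-1}y^l+f^{d-1},\qquad y^l=f^{l-1}-f^l .$$
Each of these d terms is assigned its own model of order one.

For 1 ≤ l < d put $N=a_lM_{l-1}/a_{l-1}\in[1,n]$ and $v=a_l/\sqrt N=(a_la_{l-1}/M_{l-1})^{1/2}$. By (4.2), $|y^l_i|\le Ca_l$ and $|y^l_i-y^l_{i-1}|\le Ca_{l-1}/M_{l-1}=Ca_l/N$. Use the model
$$\zeta_1=\sqrt v\,\omega_1,\qquad\zeta_i=(1-1/N)\zeta_{i-1}+\sqrt{v/N}\,\omega_i .$$
Its variances are at most v, so $\mathcal D(\zeta)\le nv$. Moreover $\|y^l\|_\zeta^2\le C(a_l^2/v)(1+n/N)\le Cnv$.

For $f^{d-1}$ use $\zeta^{1,N}$ with $N=(M_{d-1}/a_{d-1})^{2/3}\in[1,n]$. By Lemma 4.2, (4.1) and (4.2), both $\mathcal D$ and the squared norm are at most $C(n/N+\log n+\chi^2)$.

Apply Lemma 4.1 to the independent sum of these models, with $y=f^0$. The replacement of f by $f^0$ costs
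$$|X-f^0|^2-|X-f|^2\le2|X|\,|f-f^0|+|f-f^0|^2\le C\chi na_0 .$$
All bounds are uniform over the relevant f, so taking expectations gives (4.3). □

**4.3. The case β ≥ 1.**

**Lemma 4.4.** *For β ≥ 1 and γ = min{β,d}, we have $R_n(d)\le Cn^{1/(2\gamma+1)}$.*

*Proof.* By (4.1), the relevant f belong to Σ(γ,Cχ). Hence (4.2) holds with γ in place of β, with j = ⌈γ⌉ ≤ d in place of k+1, and with an extra factor χ.

Put $h=n^{-1/(2\gamma+1)}$, N = nh, and let $\zeta=\zeta^{1,N}+\zeta^{j,N}$ with independent terms. This model has order j: add the random walk $\zeta^{1,N}$ to the first coordinate of the state of $\zeta^{j,N}$, which changes only the inputs of the recursion.

Assign $f-f_h$ to the first term and $f_h$ to the second. Lemma 4.2 gives
$$\|f\|_\zeta^2\le C\chi^2(1+nh^{2\gamma}),\qquad\mathcal D(\zeta)\le C(1/h+\log n).$$
Now use Lemma 4.1 with y = f, and note that $nh^{2\gamma}=1/h$. □

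## 5. Lower bound for regret.

We say that a symmetric matrix G has *order at most d* if every block $(G_{ij})_{i\le s<j}$ has rank at most d.

**5.1. Reduction to a matrix inequality.** Fix $(A_i,b_i)$ and an n×q matrix Φ. Consider all centred Gaussian pairs $(X,\eta)\in\mathbb R^n\times\mathbb R^q$ with $EX_i^2\le1$ and $E\eta\eta^*=\mathrm{Id}$. Put $f=\Phi\operatorname{sign}\eta$, with signs taken coordinatewise, and
$$V=\sup_{(X,\eta)}\ \inf_S\ \big(E|SX|^2-E|X-f|^2\big),$$
where S runs over the affine space of Section 3.2.

**Lemma 5.1.** *For each ε > 0 there is a positive definite G of order at most d such that*
$$\operatorname{tr}G+\tfrac2\pi\operatorname{tr}(\Phi^*G^{-1}\Phi)\le V+\|\Phi\|_F^2+2\varepsilon .$$

*Proof.* With $\Gamma=EXX^*$ and $\Xi=EX\eta^*$, the quantity in the definition of V equals
$$\operatorname{tr}\big((S^*S-\mathrm{Id})\Gamma\big)+2\sqrt{2/\pi}\,\operatorname{tr}(\Phi^*\Xi)-\|\Phi\|_F^2 .$$
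It is convex in S and affine in (Γ,Ξ). The latter pair ranges over the compact convex set $\{\Gamma\succeq\Xi\Xi^*,\ \Gamma_{ii}\le1\}$. By the minimax theorem [13], the supremum and the infimum can be interchanged. So for some S the quantity is at most V + ε on the whole set.

The constraints $\Gamma_{ii}\le1$ are strict at (0,0), so they admit Lagrange multipliers. That is, there is a diagonal $\Lambda\succeq0$ such that, with $G_0=\Lambda+\mathrm{Id}-S^*S$,
$$\operatorname{tr}\Lambda-\operatorname{tr}(G_0\Gamma)+2\sqrt{2/\pi}\,\operatorname{tr}(\Phi^*\Xi)\le V+\|\Phi\|_F^2+\varepsilon\qquad\text{whenever }\Gamma\succeq\Xi\Xi^*. \tag{5.1}$$
Taking Ξ = 0 and large Γ shows that $G_0\succeq0$. Since S has unit diagonal, $\operatorname{tr}G_0\le\operatorname{tr}\Lambda$. Put $G=G_0+(\varepsilon/n)\mathrm{Id}$ and substitute $\Xi=\sqrt{2/\pi}\,G^{-1}\Phi$, $\Gamma=\Xi\Xi^*$ in (5.1). This gives the inequality of the lemma.

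Finally, S is lower triangular, so the block of $S^*S$ with indices i ≤ s < j equals $(S_{>s,\le s})^*S_{>s,>s}$. By (3.1) its rank is at most d. □

**5.2. Matrices of order d miss one of d+1 scales.** For a power of two w, a *w-interval* means one of the intervals (jw,(j+1)w].

**Lemma 5.2.** *Let G be a positive definite n×n matrix of order at most d, and put g = n⁻¹ tr G. Let n and*
$$1=N_0\le M_0\le N_1\le\dots\le M_d\le N_{d+1}\le n$$
*be powers of two. Then there are l ∈ {0,…,d} and a set Ω ⊂ (0,n] of at least n/(2(d+1)) points with the following property. For every $M_l$-interval I, the inequality*
$$x^*Gx\le Cd^3g\Big(N_l+\frac{M_l^2}{N_{l+1}}\Big)|x|^2 \tag{5.2}$$
*holds on a subspace of codimension at most d in the space of vectors supported on I ∩ Ω. Here C is absolute.*

*Proof.* **1. Choice of the scale.** Write $G_{st}=\langle Y_s,Y_t\rangle$ with vectors $Y_t$ in a Euclidean space. Let $P_s$ be the orthogonal projection onto $\mathcal P_s=\operatorname{span}(Y_1,\dots,Y_s)$, with $P_0=0$. The predictor spaces
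$$\mathcal H_s=P_s\operatorname{span}(Y_{s+1},\dots,Y_n)$$
have dimension at most d, by the rank condition. They satisfy $P_s\mathcal H_t\subset\mathcal H_s$ for s ≤ t.

For J = (s,t] let $T_J:\mathcal H_t\to\mathcal H_s$ be the restriction of $P_s$. Let ν(J) be the number of singular values of $T_J$ that are at least 1/2. If J′ ⊂ J, then $T_J$ is $T_{J'}$ composed on both sides with contractions. Hence ν(J) ≤ ν(J′).

For a point t, let $J_l(t)$ be the $N_l$-interval containing it. The d+2 numbers
$$\nu(J_0(t))\ge\nu(J_1(t))\ge\dots\ge\nu(J_{d+1}(t))$$
lie in {0,…,d}, so two consecutive ones coincide. Therefore, for some l, the set
$$\Omega_0=\{t:\ \nu(J_l(t))=\nu(J_{l+1}(t))\}$$
has at least n/(d+1) points. Fix this l. The set $\Omega_0$ is a union of $N_l$-intervals. For any interval I write $\tau_I=\sum_{t\in I}G_{tt}$.

**2. Slow and fast parts.** Fix an $N_{l+1}$-interval J = (a,b] and put ν = ν(J). Choose a ν-dimensional subspace $F\subset\mathcal H_b$ on which $|P_au|\ge|u|/2$. For a ≤ s ≤ b put
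$$F_s=P_sF\subset\mathcal H_s,\qquad W_s=\mathcal P_s\ominus F_s=\mathcal P_s\cap F^\perp .$$
Then $\dim F_s=\nu$, and the spaces $W_s$ increase with s. Let $Q_s$ be the orthogonal projection onto $W_s$. For t ∈ J we can write
$$Y_t=P_tu_t+Q_tY_t,\qquad u_t\in F,\quad|u_t|\le2|Y_t|. \tag{5.3}$$

**3. The slow part.** For an $M_l$-interval I = (s,s′] ⊂ J put $\delta_I=\sum_j|(P_{s'}-P_s)e_j|^2$, where $(e_j)$ is an orthonormal basis of F. The projections $P_{s'}-P_s$ are mutually orthogonal for different I, so
$$\sum_{I\subset J}\delta_I\le d. \tag{5.4}$$
Let x be supported on I and satisfy $\sum_tx_tu_t=0$. This imposes at most d linear conditions. Then
$$\Big|\sum_tx_tP_tu_t\Big|^2=\Big|\sum_tx_t(P_t-P_s)u_t\Big|^2\le\delta_I\Big(\sum_t|x_t||u_t|\Big)^2\le4\delta_I\tau_I|x|^2. \tag{5.5}$$

**4. The fast part.** Put $\mathcal H_s^\circ=\mathcal H_s\ominus F_s$, so that $Q_s\mathcal H_s=\mathcal H_s^\circ$. For s ≤ t we have $Q_s=Q_sP_s=Q_sQ_t$. Thus $Q_s$ restricts to a contraction $U_{(s,t]}:\mathcal H_t^\circ\to\mathcal H_s^\circ$, and these maps compose over adjacent intervals.

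Let $\Delta_{(s,t]}$ be the factor by which $P_s:F_t\to F_s$ multiplies ν-dimensional volume; it equals 1 if ν = 0. These factors are at most 1, multiply over adjacent intervals, and satisfy $\Delta_J\ge2^{-\nu}$.

Let K = (s,t] be an $N_l$-interval in $J\cap\Omega_0$, and let $z\in\mathcal H_t^\circ$ be a unit vector. The distance from $P_sz$ to $F_s$ is $|U_Kz|$. So on $F_t\oplus\mathbb Rz$ the map $T_K$ multiplies (ν+1)-dimensional volume by $\Delta_K|U_Kz|$. This factor is at most the product of the ν+1 largest singular values of $T_K$. That product is below 1/2, since ν(K) = ν. Hence the operator norm of $U_K$ is at most $1/(2\Delta_K)$.

The product of the $\Delta_K$ over disjoint K ⊂ J is at least $\Delta_J$. Consequently, if (s,t] ⊂ J contains m such intervals K, then
$$\|U_{(s,t]}\|\le\min\{1,2^{d-m}\}. \tag{5.6}$$

Now let x be supported on $N_l$-intervals $K_1<K_2<\dots$ contained in $J\cap\Omega_0$. Put $w_p=\sum_{t\in K_p}x_tQ_tY_t$. For p < p′ let (s,s′] be the gap between $K_p$ and $K_{p'}$. Then $w_p\in W_s$. Also $Q_{s'}w_{p'}\in\mathcal H_{s'}^\circ$, because $Q_{s'}Q_tY_t=Q_{s'}P_{s'}Y_t$ and $P_{s'}Y_t\in\mathcal H_{s'}$ for t > s′. By (5.6),
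$$|\langle w_p,w_{p'}\rangle|=|\langle w_p,U_{(s,s']}Q_{s'}w_{p'}\rangle|\le\min\{1,2^{d-(p'-p-1)}\}\,|w_p||w_{p'}| .$$
Since $\sum_{m\ge0}\min\{1,2^{d-m}\}=d+2$, summation gives
$$\Big|\sum_tx_tQ_tY_t\Big|^2\le(2d+5)\sum_p|w_p|^2\le(2d+5)\max_p\tau_{K_p}\,|x|^2. \tag{5.7}$$

**5. Choice of Ω.** Carry out steps 2–4 in every $N_{l+1}$-interval, and put λ = 6(d+1). Obtain Ω from $\Omega_0$ by deleting

- the $N_l$-intervals K with $\tau_K>\lambda gN_l$;
- the $M_l$-intervals I with $\tau_I>\lambda gM_l$;
- the $M_l$-intervals I with $\delta_I>\lambda dM_l/N_{l+1}$.

By Markov's inequality and (5.4), each deletion removes at most n/λ points. So at least n/(2(d+1)) points remain. Since $x^*Gx=|\sum x_tY_t|^2$, the bound (5.2) follows from (5.3), (5.5) and (5.7). □

**5.3. Testing by Hölder functions.**

**Lemma 5.3.** *Let β < 1, and let m be the least power of two with m ≥ 8(d+1)². Suppose that $M_0\ge m$ in (3.3). Then for every choice of $(A_i,b_i)$ the assumption of Lemma 3.2 holds with $V=c\,d^{-16}n^{\rho_d}$.*

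*Proof.* Round n and the scales $N_l$, $M_l$ of (3.3) down to powers of two n′, $N_l'$, $M_l'$. Put $w_l=M_l'/m\ge1$.

For an interval B = (s,s+w] define the tent
$$\phi_B(t)=w^{-1}\max\big\{0,\ \min(nt-s-\tfrac12,\ s+w+\tfrac12-nt)\big\}.$$
Summing its smallest values shows that
$$\sum_{i\in B'}\phi_B(t_i)\ge\frac{(\#B')^2}{4w}\qquad\text{for all }B'\subset B. \tag{5.8}$$
Any sum $\sum\pm\phi_B$ over distinct w-intervals is bounded by 1/2 and has Lipschitz constant n/w. After multiplication by $(w/n)^\beta$, it therefore belongs to Σ(β,1).

Let Φ have the columns $\kappa(w_l/n)^\beta\phi_B$, where l = 0,…,d and B runs over the $w_l$-intervals in (0,n′]. If κ ≤ L/(d+1), every sum of the columns with signs belongs to Σ(β,L). By (3.4),
$$\|\Phi\|_F^2\le\kappa^2(d+1)na_d^2\le2\kappa^2d\,nr. \tag{5.9}$$

Take G from Lemma 5.1 and apply Lemma 5.2 to its upper left n′×n′ corner, with the rounded scales. We obtain l and Ω. Since $M_l^2=N_lN_{l+1}$, the right side of (5.2) is at most $Cd^3gN_l|x|^2$, where $g\le2\operatorname{tr}G/n$.

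Put $w=w_l$ and $\vartheta=1/(4(d+1))$. The set Ω has density at least 2ϑ in (0,n′]. Hence it has density at least ϑ in at least $\vartheta n'/M_l'$ of the $M_l'$-intervals.

Each such interval contains at least ϑm/2 ≥ d+1 of the w-intervals B in which Ω has density at least ϑ/2. Choose d+1 of them. By the bound on the codimension, some nonzero combination $x=\sum_B\alpha_B\mathbf 1_{B\cap\Omega}$ satisfies (5.2). Normalize it so that $\max_B|\alpha_B|=\alpha_{B_0}=1$. Then $|x|^2\le(d+1)w$, and $\langle x,\phi_{B_0}\rangle\ge\vartheta^2w/16$ by (5.8). The Cauchy–Schwarz inequality yields
$$\phi_{B_0}^*G^{-1}\phi_{B_0}\ge\frac{\langle x,\phi_{B_0}\rangle^2}{x^*Gx}\ge\frac{c\,w}{d^8gN_l}.$$
There are at least $cn/(d^3w)$ such intervals $B_0$. Also $(w/n)^{2\beta}\ge(2m)^{-2}a_l^2\ge cd^{-4}r^2N_l$, by (3.4). Summing over $B_0$,
$$\operatorname{tr}(\Phi^*G^{-1}\Phi)\ge c\,\kappa^2d^{-15}\frac{(nr)^2}{\operatorname{tr}G}.$$

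Combine this with Lemma 5.1, (5.9) and the inequality between the arithmetic and geometric means. Letting ε → 0, we find that the value V of Section 5.1 satisfies
$$V\ge\big(c\kappa d^{-15/2}-2\kappa^2d\big)nr .$$
Choose $\kappa=c_1d^{-17/2}$ with a small constant $c_1$. Then $V\ge cd^{-16}nr=cd^{-16}n^{\rho_d}$. A Gaussian pair attaining at least half of the supremum V gives (3.2). □

## 6. Proofs of the main results.

**6.1. Proof of Theorem 2.1.** Use the scales (3.3) in Lemma 4.3. By (3.4),
$$a_0=r,\qquad\frac{a_la_{l-1}}{M_{l-1}}=r^2,\qquad\frac{a_{d-1}}{M_{d-1}}=\frac r{\sqrt{N_d}}=r^{3/2}.$$
So each of the d+1 terms in the brackets of (4.3) equals r. This proves the upper bound.

If $M_0\ge m$, the lower bounds follow from Lemmas 5.3 and 3.2. If $M_0<m$, then $n^{\rho_d}=n^{1-\beta}M_0^\beta\le Cd^2n^{1-\beta}$, and Lemma 3.1 suffices. □

**6.2. Proof of Theorem 2.2.** To remove the factor d from the upper bound, we choose scales for which the terms of (4.3) decay geometrically. Put
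$$r_l^2=\frac{a_la_{l-1}}{M_{l-1}}=n^{-2\beta}\big(M_lM_{l-1}^{-\mu}\big)^\beta .$$

Let β < 1/2, so that μ > 1. Put $u_l=\mu^l+l$, and let d−1 be the first index with $u_{d-1}\ge\log n$. Take $M_l=\min\{n,e^{u_l}\}$. Since $u_l-\mu u_{l-1}=\mu-(\mu-1)l$, we get $r_l\le Cn^{-\beta}e^{-cl}$. Also $a_0\le Cn^{-\beta}$, and the last term in the brackets is $n^{-2/3}\le n^{-\beta}$. Thus $R_n(d)\le Cn^{1-\beta}$.

Let β > 1/2, so that μ < 1. Put $M_*=n^{2\beta/(2\beta+1)}$ and $u_i=\mu^{-i}+i$, and let d−1 be the first index with $u_{d-1}\ge\log M_*$. Take $M_{d-1-i}=\max\{1,M_*e^{-u_i}\}$. We have $n^{-2\beta}M_*^{2\beta-1}=M_*^{-2}$ and $u_i-\mu u_{i+1}=(1-\mu)i-\mu$. Hence $r_{d-1-i}\le CM_*^{-1}e^{-ci}$. Also $a_0=n^{-\beta}\le M_*^{-1}$, and the last term in the brackets is at most $C/M_*$. Thus $R_n(d)\le Cn/M_*=Cn^{1/(2\beta+1)}$.

In both cases $d\le\log\log n/|\log\mu|+C$, which proves part 1.

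For part 2, note from (2.1) that $\rho_d-\rho_\infty\ge ce^{-d|\log\mu|}$. We may assume d ≤ log n. Theorem 2.1 then gives $n^{\rho_d-\rho_\infty}\le C(\log n)^{A+17}$. Therefore
$$e^{-d|\log\mu|}\log n\le C\log\log n,$$
which is the assertion.

For β = 1/2 we have $\rho_d-\rho_\infty=1/(8d+2)$. When d ≤ log n, Theorem 2.1 shows that both regrets equal $\sqrt n\,n^{1/(8d+2)}$ up to powers of log n. Both are nonincreasing in d, and the last claim follows. □

**6.3. Proof of Proposition 2.1.** The upper bound is Lemma 4.4. For d ≥ k+1 the lower bounds follow from Lemma 3.1. That lemma also covers bounded n, so let d ≤ k and let n be large.

Put $p_j(t)=t^j$, and take
$$f=\frac1{\sqrt{d+2}}\sum_{j=0}^d\eta_jp_j\in\Sigma(\beta,L),\qquad X_i=f(t_i)+\frac{\xi_i}{\sqrt{d+2}},$$
with independent standard Gaussian $\eta_j$, $\xi_i$. For linear outputs, the left side of (3.2) equals
$$E|f-\widehat X|^2=\frac1{d+2}\Big(\|\mathrm{Id}-S\|_F^2+\sum_{j=0}^d|Sp_j|^2\Big). \tag{6.1}$$
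Let $w=\lfloor n^{2d/(2d+1)}\rfloor$, and consider ⌊n/w⌋ consecutive intervals B = (s,s+w]. We show that the rows in each B contribute at least c to (6.1).

This is clear if the diagonal block $S_{BB}$ satisfies $\|\mathrm{Id}-S_{BB}\|_F>1/2$, so suppose the opposite. As $Z_s$ has only d coordinates, some input $p=\sum_{j=0}^d\alpha_jp_j$ with |α| = 1 produces $Z_s=0$. Then $(Sp)_B=S_{BB}p_B$, and
$$\sum_j|(Sp_j)_B|^2\ge|(Sp)_B|^2\ge\tfrac14|p_B|^2\ge c\,w(w/n)^{2d}\ge c .$$
For the third inequality, expand p in powers of $u=(t-t_s)n/w$. The coefficient vector has norm at least $c(w/n)^d$. Its squared norm is comparable to the mean of $p^2$ over the points u = 1/w,…,1, uniformly in w ≥ d+1.

Thus (3.2) holds with $V=c\,n^{1/(2d+1)}$, and Lemma 3.2 finishes the proof. □
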